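# Calibrated Principal Component Regression with Learned Components: Exact Risk and the Cost of Cross-Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated principal component regression (CPCR) fits principal component regression on one half of the sample, corrects the fit by a centered ridge step on the other half, and averages over the two orders. Wu, Zhu, Cao and Shi derived its exact risk when the population principal subspace is known and its rank $r$ is negligible compared with the sample size $n$.

We remove both restrictions. We find the limiting risk when the components are computed from the training covariates, with or without extra unlabeled data. We also find it for a fixed, possibly misspecified subspace. The rank may be proportional to $n$, on either side of the interpolation threshold $n/2$. The signal is deterministic, and only $4+\delta$ moments are needed. We further show that CPCR is an explicit full-sample estimator plus noise generated by the split. In noisy overparameterized problems, this full-sample estimator is strictly better than CPCR at every fixed penalty.

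## 1 INTRODUCTION

A regression with more features than samples needs some form of regularization. Principal component regression (PCR) keeps the directions of largest variance and loses the signal that lies outside them. Wu et al. (2026) introduced CPCR to recover part of that signal. One fold supplies a PCR pilot, the other supplies a ridge correction in the full feature space, and the folds are then exchanged.

Their main theorem gives the exact least-squares risk of CPCR as $p/n\to c>1$. Two steps in its proof limit its scope. First, the algorithm is handed the population signal subspace. In practice it is run on sample components, which are inconsistent in this regime and depend on both folds. Second, terms of order $r/n$ are discarded.

What is the risk of the algorithm as it is actually run, and what does the split contribute to it? Our contributions are:

1. We derive the exact limiting risk with **learned components**, for bounded, growing or proportional rank (Theorem 1(a)). It differs from the known-subspace risk at leading order, even when $r=1$.
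2. We give a closed form for a **fixed subspace of proportional rank**, which need not be invariant under the covariance (Theorem 1(b)). The formula of Wu et al. is a special case.
3. We construct a **split-free estimator that strictly dominates CPCR** and compute the gap (Theorem 2).

### 1.1 Related Works

**Principal component regression.** Xu and Hsu (2019) analyze PCR with population components. Green and Romanov (2024) give limiting risk formulas with sample components. Stark et al. (2026) show that the signed overlap measures used there need not converge, and establish risk limits for continuous spectral filters. CPCR is not a spectral filter, since it involves the covariance matrices of both folds and the eigenvectors of the pooled covariance. Our Lemma 6 is a convenient form of the known limit for smooth filters.

**Ridge regression and subsampling.** Averages of ridge fits on disjoint folds are analyzed by Dobriban and Sheng (2020) and Patil et al. (2023). Du and Patil (2024) identify subsampling with additional ridge regularization, and our equation for $\mu$ in (2) is their equivalence path. These works treat one-stage fits, whereas in CPCR the fit on one fold is the input to the fit on its complement. Lu and Foster (2014) combine regression on leading components with a ridge fit to the residual, for computational reasons.

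**Cross-fitting.** Cross-fitting is standard in debiased machine learning (Chernozhukov et al., 2018). Jiang et al. (2025) found that cross-fit covariances survive in proportional dimensions for the augmented inverse probability weighted estimator. An analogous term appears here.

**Random subsets and message passing.** We center matrices as in memory-free approximate message passing (Çakmak and Opper, 2019; Rangan et al., 2019). Lemma 2 is a linear state evolution, close in spirit to Anderson and Farrell (2014) and Dudeja et al. (2023). Lemma 1 is an auxiliary conditioning bound for random subframes, whose spectra are studied by Haikin et al. (2017) and Kunisky (2023). We prove the versions that we need.

## 2 PROBLEM FORMULATION

We observe $n=2n_0$ independent copies of
$$x=\Sigma^{1/2}z\in\mathbb R^p,\qquad y=x^\top\gamma^*+\epsilon,\qquad \epsilon=\sigma\epsilon_0 .$$
The risk of an estimator is
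$$\mathcal R(\hat\gamma)=\|\hat\gamma-\gamma^*\|_\Sigma^2=(\hat\gamma-\gamma^*)^\top\Sigma(\hat\gamma-\gamma^*).$$
It is not averaged over the noise or over a prior.

**Assumption 1.** The entries of $z$ and the variable $\epsilon_0$ are independent, with mean zero, variance one and uniformly bounded $q$-th absolute moments, for some $q>4$. The matrix $\Sigma\succeq0$ and the vector $\gamma^*$ are deterministic with bounded norms, and $\sigma\ge0$ is fixed. As $n\to\infty$, $p/n\to c\in(0,\infty)$ and the spectral distribution of $\Sigma$ converges to $\rho_\Sigma$.

Let $\hat U\in\mathbb R^{p\times r}$ have orthonormal columns. We consider two ways of choosing it.

**(L) Learned subspace.** There are $N\ge n$ independent covariates, of which $n$ are labeled. The ratio $t=n_0/N\in(0,\frac12]$ is held fixed, so it is rational. The columns of $\hat U$ are the top $r$ eigenvectors of the pooled covariance $S=N^{-1}\sum_{i\le N}x_ix_i^\top$. The rank and any tie-breaking may depend on $S$. For some $\theta>0$,
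$$\lambda_r(S)\ge\theta-o_P(1),\qquad \lambda_{r+1}(S)\le\theta+o_P(1),$$
where $\lambda_{p+1}=0$. Finally, the measure $\varphi\mapsto\gamma^{*\top}\varphi(\Sigma)\gamma^*$ converges weakly to $\rho_\gamma$.

The case $t=\frac12$ is PCA on the training sample. The eigenvalue condition covers thresholding at $\theta$, keeping a fixed number of separated outliers, and keeping a fixed fraction of the components when the corresponding limiting quantile is unique and positive.

**(F) Fixed subspace.** The matrix $\hat U$ is deterministic, $\hat U^\top\Sigma\hat U\succeq c_0I$ for a constant $c_0>0$, and $r/n_0$ converges to a limit other than $1$.

## 3 METHOD

Fix $\lambda>0$. Split the labeled data at random into folds $(X_1,y_1)$ and $(X_2,y_2)$, with $X_s\in\mathbb R^{p\times n_0}$. The estimator of Wu et al. (2026) is computed as follows.

**Step 1: PCR.** Set $\gamma_1^{\rm init}=\hat U(X_1^\top\hat U)^+y_1$. If $r>n_0$, this selects the minimum-norm solution.

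**Step 2: calibration.** Set
$$\hat\gamma_1^{\rm calib}=\arg\min_\gamma\ n_0^{-1}\|y_2-X_2^\top\gamma\|^2+\lambda\|\gamma-\gamma_1^{\rm init}\|^2 .$$

**Step 3: exchange.** Swap the folds to obtain $\hat\gamma_2^{\rm calib}$, and return $\hat\gamma^{\rm CPCR}=\frac12(\hat\gamma_1^{\rm calib}+\hat\gamma_2^{\rm calib})$.

**A split-free companion.** Consider a pool $(X,y)$ of $N=n_0/t$ samples containing both folds. Write
$$\mathsf X=X/\sqrt N,\quad \mathsf y=y/\sqrt N,\quad S=\mathsf X\mathsf X^\top,\quad G=\mathsf X^\top\mathsf X,\quad S_U=\hat U^\top S\hat U,\quad \tau=N^{-1}\operatorname{tr}.$$
Scalars are identified with multiples of the identity. Put $\nu=0$ if $r<n_0$. If $r>n_0$, let $\nu>0$ solve $\operatorname{tr}S_U(S_U+\nu)^{-1}=n_0$. Define
$$\Lambda=\hat U(S_U+\nu)^{-1}\hat U^\top\mathsf X,\qquad H=\mathsf X^\top\Lambda,\qquad R=(G+\mu)^{-1},\tag{1}$$
together with the scalars
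$$m=\tau(R),\qquad (\mu-t\lambda)\,m=1-t,\qquad h=\tau(H),\qquad a=\tau(RH)/m.\tag{2}$$
The product $(\mu-t\lambda)m$ increases from $0$ to $1$ on $\mu>t\lambda$, so (2) determines $\mu$. Note that $h=\min(r,n_0)/N$. The companion is
$$\bar\gamma=\Lambda\mathsf y+\frac1{1-a}\,\mathsf XR(I-H)\mathsf y.\tag{3}$$
It is a full-sample pilot followed by a full-sample ridge correction, stretched by $1/(1-a)$.

For $N=n$, $\bar\gamma$ is computable from the data and $\hat U$. For $N>n$ it is only a device for the proofs, and the extra covariates are given responses drawn from the model.

## 4 ANALYSIS OF THE CPCR RISK

A learned subspace couples the folds, so conditioning on one fold does not make the other independent of the pilot. We instead condition on the whole pool and use only the randomness of the split.

### 4.1 Risk Analysis of CPCR

**The splitting term.** Define
$$B_1=\frac{H-h}{1-h},\quad B_2=I-\frac Rm,\quad B_3=\frac{R(H-a)}{m(1-a)},\qquad A_1=\frac{I-H}{1-h},\quad A_2=\frac{R(I-H)}{m(1-a)}.\tag{4}$$
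Each $B_i$ has trace zero. Put $u_i=A_i\mathsf y$, $M_1=\Lambda-m\mathsf XB_3$ and $M_2=\mathsf XR$, and form the Gram matrices
$$\hat W_{ij}=u_i^\top u_j,\qquad \hat\Theta_{ij}=\frac{\operatorname{tr}B_i^\top B_j}{n_0},\qquad \hat\Omega_{ij}=\frac{\operatorname{tr}M_i^\top\Sigma M_j}{n_0}.\tag{5}$$

Given a triple $(W,\Theta,\Omega)$ of these sizes and two numbers $\beta,\beta'$, define a symmetric $2\times2$ matrix by
$$\Gamma_{11}=\frac{\beta W_{11}}{1-\beta\Theta_{11}},\qquad
\Gamma_{12}=\frac{\beta'(W_{12}+\Theta_{13}\Gamma_{11})}{1-\beta'\Theta_{12}},\qquad
\Gamma_{22}=\frac{\beta(W_{22}+\Theta_{33}\Gamma_{11}+2\Theta_{23}\Gamma_{12})}{1-\beta\Theta_{22}}.\tag{6}$$
Call it $\Gamma^+$ when $(\beta,\beta')=(1-t,-t)$, and $\Gamma^-$ when $(\beta,\beta')=(-t,1-t)$. Set
$$\Delta_t(W,\Theta,\Omega)=\tfrac12\operatorname{tr}\big[\Omega(\Gamma^++\Gamma^-)\big].$$

**Limiting objects for (L).** For $\eta>0$, let $\tilde m(\eta)$ be the positive solution of the Marchenko–Pastur equation
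$$\frac1{\tilde m}=\eta+2tc\int\frac{s}{1+s\tilde m}\,d\rho_\Sigma(s).$$
Three compactly supported positive measures $F,\omega,\pi$ on $[0,\infty)$ are determined by
$$\int\frac{dF}{x+\eta}=\tilde m,\qquad \int\frac{d\omega}{x+\eta}=\frac1{\eta\tilde m}-1,\qquad \int\frac{d\pi}{x+\eta}=\tilde m\Big(\sigma^2+\int\frac{s\,d\rho_\gamma(s)}{1+s\tilde m}\Big).\tag{7}$$
Their existence is part of Lemma 6. The measure $\omega$ is that of Ledoit and Péché (2011).

Let $\alpha=F((\theta,\infty))$, and define the functions
$$g_0(x)=\frac{\mathbf 1\{x>\theta\}}{x+\nu},\qquad H(x)=xg_0(x),\qquad R(x)=\frac1{x+\mu}.$$
Here $\nu=0$ if $\alpha<t$, and $\nu$ solves $\int H\,dF=t$ if $\alpha>t$. The numbers $\mu,m,h,a$ and the functions $B_i,A_i$ are given by (2) and (4), with $\int\cdot\,dF$ in place of $\tau$. With $g_1=g_0-mB_3$ and $g_2=R$, put
$$W_{ij}=\int A_iA_j\,d\pi,\qquad \Theta_{ij}=\frac1t\int B_iB_j\,dF,\qquad \Omega_{ij}=\frac1t\int x\,g_ig_j\,d\omega .$$
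Finally, let
$$f(x)=(1-H(x))\Big(1-\frac{xR(x)}{1-a}\Big),\qquad (Tf)(x)=f(x)-\int\frac{f(x)-f(x')}{x-x'}\,d\omega(x').$$
The quotient means $f'(x)$ when $x'=x$.

**Deterministic objects for (F).** Let $\Sigma_U=\hat U^\top\Sigma\hat U$. Put $\nu_0=0$ if $r<n_0$, and otherwise let $\nu_0$ solve $\operatorname{tr}\Sigma_U(\Sigma_U+\nu_0)^{-1}=n_0$. Let $\mu_0>0$ solve
$$\lambda/\mu_0+n_0^{-1}\operatorname{tr}\Sigma(\Sigma+\mu_0)^{-1}=1 .$$
Define
$$E_1=\Sigma^{1/2}\hat U(\Sigma_U+\nu_0)^{-1}\hat U^\top\Sigma^{1/2},\qquad E_2=\Sigma(\Sigma+\mu_0)^{-1},\qquad E_3=(I-E_2)E_1,$$
$$e_{ij}=n_0^{-1}\operatorname{tr}E_i^\top E_j,\qquad b_1=(I-E_1)\Sigma^{1/2}\gamma^*,\qquad b_2=(I-E_2)b_1,$$
$$V_1=\frac{\sigma^2+\|b_1\|^2}{1-e_{11}},\qquad V_2=\frac{\sigma^2+\|b_2\|^2+e_{33}V_1}{1-e_{22}},\qquad V_{12}=\frac{\sigma^2+b_1^\top b_2}{1-e_{12}}.$$

**Theorem 1 (Exact risk of CPCR).** *Let Assumption 1 hold.*

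*(a) Under (L), if $\alpha\ne t$ and $\pi(\{\theta\})=0$, then*
$$\mathcal R(\hat\gamma^{\rm CPCR})\ \xrightarrow{\ P\ }\ \int(Tf)^2\,d\pi-\sigma^2+\Delta_t(W,\Theta,\Omega).\tag{8}$$

*(b) Under (F),*
$$\mathcal R(\hat\gamma^{\rm CPCR})=\|b_2\|^2+\tfrac12\big(e_{33}V_1+e_{22}V_2\big)+e_{23}V_{12}+o_P(1).\tag{9}$$

The first two terms of (8) are the limiting risk of $\bar\gamma$. The next theorem shows that the remaining term is an avoidable loss.

**Theorem 2 (Cost of cross-fitting).** *Let Assumption 1 hold and take $N=n$. Assume either (L) with $\alpha\neq\frac12$, or (F) with $\lim r/n<1$. Then*
$$\mathcal R(\hat\gamma^{\rm CPCR})=\mathcal R(\bar\gamma)+\hat\Delta+o_P(1),\qquad \hat\Delta=\Delta_{1/2}(\hat W,\hat\Theta,\hat\Omega),$$
*and $\mathbb P(\hat\Delta\ge0)\to1$. If also $\sigma>0$, $c>1$ and $\rho_\Sigma(\{0\})=0$, there is $\delta_0>0$ such that $\mathbb P(\hat\Delta\ge\delta_0)\to1$.*

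Both theorems are proved in the Supplementary Materials.

### 4.2 Consistency Checks

If $\Sigma=I$, $r=p<n$ and $N=n$, the learned subspace is all of $\mathbb R^p$, so both parts of Theorem 1 apply. The table evaluates them exactly for $\sigma=1$ and $\gamma^*=0$, on each side of the interpolation threshold.

| $r/n$ | $\lambda$ | (8): risk of $\bar\gamma$, plus $\Delta_{1/2}$ | (9): second term, plus third term | Common value |
|---|---|---|---|---|
| $1/4$ | $3/4$ | $1/3+1/21$ | $3/14+1/6$ | $8/21$ |
| $3/4$ | $1/4$ | $35/39+59/195$ | $7/10+1/2$ | $6/5$ |

### 4.3 Implications

**The earlier formula.** If $r=o(n)$, every $e_{ij}$ except $e_{22}$ tends to zero, and (9) becomes
$$\frac12\,\frac{\|b_2\|^2}{1-e_{22}}+\frac12\|b_2\|^2+\frac{\sigma^2}2\,\frac{e_{22}}{1-e_{22}}.\tag{10}$$
In the model of Wu et al., $\hat U$ spans an invariant subspace of $\Sigma$. On its complement, the covariance is $\Sigma_c$ and the prior variance of $\gamma^*$ is $1-\kappa$. Hence
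$$\mathbb E\|b_2\|^2=(1-\kappa)\operatorname{tr}\Sigma_c(I+\Sigma_c/\mu_0)^{-2}.$$
The three terms of (10) then become their single-fold bias, cross bias and variance terms.

**Proportional rank.** The term $e_{23}V_{12}$ reflects the covariance between the pilot and the calibration step that use the same fold. It is absent from (10) and can be large. In the first row of the table it equals $1/6$, while all of (10) equals $1/14$.

**One learned component.** Take Gaussian covariates with $\Sigma=I+(s-1)uu^\top$, where $\|u\|=1$ and $s>1+\sqrt c$. Let $\gamma^*=u$, $r=1$ and $N=n$. The top sample eigenvalue tends to $x_s=s+cs/(s-1)$ and separates from the bulk (Baik and Silverstein, 2006), so we may place $\theta$ in the gap.

Here $h=a=0$ and, in the limit, $\mu_0=1/m=2\mu-\lambda$. By (7), $\pi$ has an atom of mass $w=s-cs/(s-1)^2$ at $x_s$. Moreover $Tf(x)=\mu_0/(x+\mu)$ below $\theta$, and $Tf(x_s)=(\mu_0-\mu s/x_s)/(x_s+\mu)$. With $d=c/(1+\mu_0)^2$, the limit (8) is
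$$\frac{\sigma^2d}{1-2d}+\frac{(1-d)^2\mu_0^2}{1-2d}\Big[\frac{s}{(1-d)(s+\mu_0)^2}-\frac{w}{(x_s+\mu)^2}\Big]+w\Big(\frac{\mu_0-\mu s/x_s}{x_s+\mu}\Big)^2 .$$
The known-subspace formula gives only the first term. For $c=2$, $s=5$, $\lambda=0.8$ and $\sigma=1$, it gives $0.095$, whereas the risk with the learned component is $0.714$.

## 5 DISCUSSION AND CONCLUSION

CPCR has an exact risk formula when its components are learned and when their number is proportional to $n$. For least squares, the split adds regularization, stretches the calibration step, and injects noise. The estimator (3) keeps the first two effects and removes the third.

Our limits hold in probability, without a rate. We do not treat $r/n\to\frac12$, and the deterministic limit (8) excludes a cutoff placed exactly at an atom of $\pi$. Like the theorem of Wu et al., our results concern squared loss only.

---

# Supplementary Materials

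Section A states the results that we cite. Section B proves six lemmas, and Section C proves the theorems. "W.h.p." means with probability tending to one. Constants $c_1,C>0$ may change from line to line. They do not depend on $n$, but may depend on $t$ unless stated otherwise. We write $\mathsf Z=(z_1,\dots,z_N)/\sqrt N$.

## A RANDOM MATRIX THEORY

**Fact 1** (Bai and Silverstein, 2010, Lemma B.26; Rosenthal's inequality). Let $z,z'\in\mathbb R^d$ be independent, with independent standardized entries having bounded $q$-th moments. For deterministic $Y$ and $v$,
$$\mathbb E|z^\top Yz-\operatorname{tr}Y|^{q/2}\le C\|Y\|^{q/2}d^{q/4},\qquad \mathbb E|z^\top Yz'|^q\le C\|Y\|^qd^{q/2},\qquad \mathbb E|v^\top z|^q\le C\|v\|^q .$$

We use this through a union bound. Let $d=O(N)$ and $0<\varepsilon_0<\frac12-\frac2q$. Take $O(N)$ centered quadratic forms and $O(N^2)$ bilinear forms, each with a matrix $Y$ independent of its vectors. W.h.p., every one of them is at most $N^{1-\varepsilon_0}\|Y\|$ in absolute value.

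**Fact 2** (Tikhomirov, 2018, Corollary 2). Let $z_i$ be i.i.d., centered and isotropic, with $\sup_{\|v\|=1}\mathbb E|v^\top z_i|^q$ bounded for some $q>4$. If $N\ge2p$, then with probability at least $1-1/p$,
$$\|\mathsf Z\mathsf Z^\top-I\|\le C\big(\max_i\|z_i\|^2/N+\sqrt{p/N}\big).$$
Here $C$ depends only on $q$ and the moment bound.

By Fact 1, the right side is $O(\sqrt{p/N})$ w.h.p. Adding columns shows that $\|\mathsf Z\|$ is bounded w.h.p. for every fixed aspect ratio.

**Fact 3** (Bai and Zhou, 2008, Theorem 1.1; Silverstein and Choi, 1995). Under Assumption 1, with $t$ fixed, the spectral distribution of $G$ converges weakly in probability to the law $F$ in (7). This law has no atom in $(0,\infty)$.

**Fact 4** (O'Donnell, 2014, Chapters 8 and 10). Let $\phi$ be a function of independent uniform variables on a fixed finite set.

- *Hoeffding decomposition.* There is an orthogonal expansion $\phi=\sum_D\phi_D$, where $\phi_D$ depends only on the variables in $D$ and is centered in each of them. The largest $|D|$ that occurs is the degree of $\phi$.
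- *Hypercontractivity.* If the degree is at most $k$, then $\mathbb E\phi^4\le C_k(\mathbb E\phi^2)^2$.
- *Efron–Stein inequality.* We have $\operatorname{Var}\phi\le\frac12\sum_\ell\mathbb E(\phi-\phi^{[\ell]})^2$, where $\phi^{[\ell]}$ has its $\ell$-th variable resampled.

## B ADDITIONAL LEMMAS

In Lemmas 1–4, only the split is random. Let $P_1,P_2$ be the coordinate projections onto two uniformly chosen disjoint subsets of $\{1,\dots,N\}$ of size $n_0$. Put $J_s=P_s/t-I$.

**Flat matrices.** Let $\|Y\|_\flat$ be the largest operator norm of a principal submatrix of $Y$ of order at most $\log^2N$. A sequence of $N\times N$ matrices is *flat* if $\|Y\|=O(1)$ and $\|Y-\tau(Y)\|_\flat\to0$.

**A product structure for the split.** Write $t=K'/K$ in lowest terms, so that $K$ divides $N$. Partition the indices uniformly into blocks $I_\ell$ of size $K$. Independently in each block, assign two uniformly chosen disjoint $K'$-subsets to the folds. This produces a uniform split. All hypotheses below are invariant under relabeling, so we condition on the partition.

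For random vectors, put $\langle v,w\rangle_2=\mathbb E\,v^\top w$, with norm $\|\cdot\|_2$. Let $\mathbb E_\ell$ average over the assignment in block $\ell$. Define an orthogonal projection $\mathcal N$ by
$$(\mathcal Nv)_\iota=v_\iota-\mathbb E_\ell v_\iota\qquad(\iota\in I_\ell).$$
Equivalently, $\mathcal N$ restricts each Hoeffding component $v_D$ to the coordinates in $\bigcup_{\ell\in D}I_\ell$. It has two properties.

- **(N1)** If $Y$ is deterministic and $v$ has degree at most $(\log^2N)/K$, then $\|\mathcal NY\mathcal Nv\|_2\le\|Y\|_\flat\|v\|_2$. Indeed, $\mathcal NY\mathcal N$ acts on each $v_D$ as a principal submatrix of $Y$.
- **(N2)** If $v,w\in\ker\mathcal N$, then $J_sv\in\operatorname{ran}\mathcal N$ and
$$\langle J_sv,J_{s'}w\rangle_2=t^{-1}(\mathbf 1\{s=s'\}-t)\langle v,w\rangle_2 .$$
This holds because each coordinate of $v$ and $w$ does not depend on the assignment in its own block.

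**Lemma 1 (Conditioning of a fold).** *Let $\Pi$ be a deterministic flat orthogonal projection. Let $P$ be $P_1$, $P_2$ or $P_1+P_2$, and write $\mathbb EP=t'I$. If $\tau(\Pi)\le t'-c_0$, then $\Pi P\Pi\succeq c_1\Pi$ w.h.p. If $\tau(\Pi)\ge t'+c_0$, then $P\Pi P\succeq c_1P$ w.h.p.*

*Proof.* Consider the first case, and put $k=\lfloor(\log^2N)/K\rfloor$. Let $v=\Pi v$ be a random vector of degree at most $k$ with $\|v\|_2=1$. By (N1),
$$\|\mathcal Nv\|_2^2=\langle\Pi\mathcal Nv,v\rangle_2\le\|\Pi\mathcal Nv\|_2\le\sqrt{\alpha'}\,\|\mathcal Nv\|_2,\qquad \alpha'=\tau(\Pi)+o(1).$$
Thus $w=v-\mathcal Nv$ satisfies $\|w\|_2^2\ge1-\alpha'$. As in (N2), we have $\|Pw\|_2^2=t'\|w\|_2^2$ and $\|(P-t')w\|_2^2=t'(1-t')\|w\|_2^2$. Also
$$\langle Pv,Pw\rangle_2=t'\|w\|_2^2+\langle\mathcal Nv,(P-t')w\rangle_2 .$$
Applying Cauchy–Schwarz to both inner products gives
$$\|Pv\|_2\ge\sqrt{t'(1-\alpha')}-\sqrt{\alpha'(1-t')}\ge\delta$$
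for a constant $\delta>0$.

Let $Y=\Pi(I-P)\Pi$. Multiplication by $Y$, compressed to degree at most $k$, therefore has spectrum in $[0,1-\delta^2]$. Each multiplication by $Y$ raises the degree by at most one. Applying $Y^k$ to the deterministic basis vectors gives $\mathbb E\operatorname{tr}Y^k\le N(1-\delta^2)^k$. Since $k/\log N\to\infty$, Markov's inequality gives $\|(I-P)\Pi\|^2=\|Y\|\le1-\delta^2/2$ w.h.p. This proves the first claim.

The same argument for $I-\Pi$ and $I-P$ bounds $\|P(I-\Pi)\|$ away from $1$, which proves the second. ∎

**Lemma 2 (Alternating products).** *Fix labels $s(1),\dots,s(d)\in\{1,2\}$. Let $\mathbf u=(u_i)_{i\le d}$ consist of deterministic vectors of bounded norm with $\|u_i\|_\infty\to0$. Let $\mathbf B=(B_{ij})_{i,j\le d}$ consist of deterministic traceless matrices such that all $B_{ij}$ and $B_{ij}^\top B_{i'j'}$ are flat. Put*
$$\mathbf J=\operatorname{diag}(J_{s(i)}),\qquad \psi^k=(\mathbf J\mathbf B)^k\mathbf J\mathbf u,\qquad \beta_{ij}=\mathbf 1\{s(i)=s(j)\}-t,$$
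$$\Gamma^0_{ij}=\beta_{ij}u_i^\top u_j,\qquad \Gamma^{k+1}_{ij}=\beta_{ij}\sum_{i',j'}\frac{\operatorname{tr}B_{ii'}^\top B_{jj'}}{n_0}\,\Gamma^k_{i'j'} .$$
*Then, for fixed $k,l$, deterministic flat $Y$ and deterministic $w$ of bounded norm,*
$$w^\top\psi_i^k=o_P(1),\qquad (\psi_i^k)^\top Y\psi_j^l=\mathbf 1\{k=l\}\frac{\operatorname{tr}Y}{n_0}\,\Gamma_{ij}^k+o_P(1).$$

*Proof.* Write $v^0=\mathbf u$ and $v^{k+1}=\mathbf B\psi^k$, so that $\psi^k=\mathbf Jv^k$. For fixed $k$, these vectors have bounded norm and bounded degree.

*Means.* We claim that $\|\mathcal Nv^k\|_2\to0$ and $\|(I-\mathcal N)\psi^k\|_2\to0$, componentwise. The first statement holds for $k=0$. By (N2), the first for $k$ implies the second for $k$. Since the $B_{ij}$ are traceless and flat, (N1) shows that the second for $k$ implies the first for $k+1$.

It follows that $\mathbb E\psi^k=\mathbb E(I-\mathcal N)\psi^k\to0$ in norm. By (N1) and (N2),
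$$\langle\psi_i^k,Y\psi_j^l\rangle_2=\tau(Y)\langle\psi_i^k,\psi_j^l\rangle_2+o(1)=\frac{\operatorname{tr}Y}{n_0}\,\beta_{ij}\langle v_i^k,v_j^l\rangle_2+o(1).$$
If exactly one of $k,l$ is zero, the last inner product tends to zero, because $v^0$ is deterministic. If both are positive, it equals
$$\sum_{i',j'}\langle\psi_{i'}^{k-1},B_{ii'}^\top B_{jj'}\psi_{j'}^{l-1}\rangle_2 .$$
Induction on $\min(k,l)$ gives the stated values in expectation.

*Delocalization.* Up to $o(1)$ in $\|\cdot\|_2$, we have $v_i^{k+1}=\sum_jB_{ij}\mathcal N\psi_j^k$. Each Hoeffding component of $\mathcal N\psi_j^k$ has support of bounded size. Hence every coordinate of $B_{ij}\mathcal N\psi_j^k$ has second moment at most $\|B_{ij}\|_\flat^2\|\psi_j^k\|_2^2\to0$. Hypercontractivity gives
$$\sum_\iota\mathbb E(v^k_{i,\iota})^4\le C\,\|v_i^k\|_2^2\,\max_\iota\mathbb E(v^k_{i,\iota})^2\to0 .$$
Therefore $\mathbb E\|v^k\|_\infty^2\to0$.

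*Variances.* Let $\phi$ be either statistic in the lemma. Denote resampling of block $\ell$ by a prime, and put $\delta_\ell=\sum_{j\le\max(k,l)}\|v^j|_{I_\ell}\|$. Telescoping gives
$$(\psi^k)'-\psi^k=\sum_{j\le k}(\mathbf J\mathbf B)^{k-j}(\mathbf J'-\mathbf J)(v^j)' .$$
By induction, $\|(v^j)'-v^j\|\le C\delta_\ell$. So each $(\mathbf J'-\mathbf J)(v^j)'$ is supported on $I_\ell$ and has norm at most $C\delta_\ell$. Moving the factors $(\mathbf J\mathbf B)^{k-j}$ to the other side of the inner product yields
$$|\phi'-\phi|\le C\delta_\ell\Big(\delta_\ell+\sum_g\|g|_{I_\ell}\|\Big).$$
Here $g$ ranges over a fixed finite family of random vectors of bounded norm, the same for every $\ell$. The Efron–Stein inequality gives $\operatorname{Var}\phi\le C\,\mathbb E\max_\ell\delta_\ell^2\to0$. ∎

From now on, $\Pi$ is the projection onto the range of $\mathsf X^\top\hat U$. We call a sequence of pools and subspaces *regular* if:

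- **(R1)** $\|G\|$ and $\|\mathsf y\|$ are bounded, $S_U\succeq c_0$, and $|r/n_0-1|\ge c_0$, for some $c_0>0$.
- **(R2)** The matrices $\Pi$, $B_i$, $B_i^\top B_j$ and $M_i^\top\Sigma M_j$ are flat, and $\|u_i\|_\infty\to0$.

**Lemma 3 (Stability).** *Under (R1), the numbers $\mu$, $m$ and $1-a$ stay in a compact subset of $(0,\infty)$. So does $\nu$ when $r>n_0$. Moreover, $(1-t)|\hat\Theta_{ij}|\le1-c_1$ for $i,j\in\{1,2\}$.*

*Proof.* Since $(\mu+\|G\|)^{-1}\le m\le\mu^{-1}$, (2) gives $\lambda\le\mu\le\lambda+\|G\|/t$. Also $a\ge0$, and
$$1-a=\tau(R(I-H))/m\ge(1-t)\mu/(\mu+\|G\|).$$
If $r>n_0$, the equation for $\nu$ gives $c_0^2\le\nu\le\|G\|/t$.

If $r<n_0$, then $H=\Pi$ and
$$(1-t)\hat\Theta_{11}=\frac{(1-t)h}{t(1-h)}\le1-c_1 .$$
If $r>n_0$, then $h=t$ and $\|H\|\le\|G\|/(\|G\|+\nu)$, so
$$(1-t)\hat\Theta_{11}=\frac{\tau(H^2)-t^2}{t(1-t)}\le\frac{\|H\|-t}{1-t}\le1-c_1 .$$
Next, $\tau(R^2)\le m/\mu$ and $\mu m=1-t+t\lambda m$. Hence
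$$(1-t)\hat\Theta_{22}\le\frac{1-t}t\Big(\frac1{\mu m}-1\Big)\le1-\lambda m .$$
Cauchy–Schwarz gives the bound for $\hat\Theta_{12}$. ∎

**Lemma 4 (Risk over the split).** *For a deterministic regular sequence,*
$$\mathcal R(\hat\gamma^{\rm CPCR})=\mathcal R(\bar\gamma)+\Delta_t(\hat W,\hat\Theta,\hat\Omega)+o_P(1).\tag{11}$$

*Proof.* Work on the event of Lemma 1 for both folds. Suppose that vectors $\zeta,\xi$ satisfy
$$\zeta=J_1(u_1-B_1\zeta)+O(\varepsilon),\qquad \xi=J_2(u_2-B_3\zeta-B_2\xi)+O(\varepsilon),\tag{12}$$
with errors measured in Euclidean norm. We first show that
$$\hat\gamma_1^{\rm calib}=\bar\gamma+M_1\zeta+M_2\xi+O(\varepsilon).\tag{13}$$
We use the following observation twice. If $\zeta=J_s(w-\zeta)+O(\varepsilon)$, then $w=P_s(w-\zeta)/t+O(\varepsilon)$. Hence
$$(I-P_s)w=O(\varepsilon),\qquad P_s\zeta=(1-t)w+O(\varepsilon).\tag{14}$$

*The pilot.* Put $w_1=A_1(\mathsf y+\zeta)$. Since $A_1=I-B_1$, we have $u_1-B_1\zeta=w_1-\zeta$, so (14) applies with $s=1$. The vector $\tilde\gamma=\Lambda(\mathsf y+\zeta)$ has residual
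$$\varrho=\mathsf y-\mathsf X^\top\tilde\gamma=(1-h)w_1-\zeta,\qquad\text{so}\qquad P_1\varrho=(t-h)w_1+O(\varepsilon).$$

Suppose $r<n_0$. Then $\Pi w_1=0$, so $\Pi P_1\varrho=O(\varepsilon)$. The normal equations for the pilot are $\Pi P_1(\mathsf y-\mathsf X^\top\gamma_1^{\rm init})=0$. Both $\tilde\gamma$ and $\gamma_1^{\rm init}$ lie in the range of $\hat U$. The bounds $\Pi P_1\Pi\succeq c_1\Pi$ and $S_U\succeq c_0$ then give $\gamma_1^{\rm init}=\tilde\gamma+O(\varepsilon)$.

Suppose $r>n_0$. Then $h=t$, so $P_1\varrho=O(\varepsilon)$. The identity $\hat U\hat U^\top\mathsf X(I-H)=\nu\Lambda$ gives
$$\tilde\gamma=\frac{1-t}{\nu}\,\hat U\hat U^\top\mathsf Xw_1 .$$
By (14), $\tilde\gamma$ is within $O(\varepsilon)$ of the range of $\hat U\hat U^\top\mathsf XP_1$. We have $P_1\mathsf X^\top\hat U\hat U^\top\mathsf XP_1\succeq c_0P_1\Pi P_1\succeq c_1P_1$. Hence $P_1\mathsf X^\top$ is bounded below on that range, and the pilot is the unique interpolant in it. Again $\gamma_1^{\rm init}=\tilde\gamma+O(\varepsilon)$.

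*The calibration.* Put
$$\varrho'=\frac{(I-H)\mathsf y-(H-a)\zeta}{1-a}=\frac{1-h}{1-a}\,w_1-\zeta,\qquad w_2=\frac{R(\varrho'+\xi)}m .$$
The folds are disjoint, so $P_2w_1=O(\varepsilon)$ and $P_2\varrho'=P_2\varrho+O(\varepsilon)$. Passing from $\varrho$ to $\varrho'$ is what makes the coupling matrix $B_3$ traceless.

Since $u_2-B_3\zeta-B_2\xi=w_2-\xi$, (14) applies to $(\xi,w_2)$ with $s=2$. It gives $(I-P_2)w_2=O(\varepsilon)$ and
$$P_2(G+\mu)\,mw_2=P_2(\varrho'+\xi)=P_2\varrho+(1-t)w_2+O(\varepsilon).$$
By (2), $\mu-(1-t)/m=t\lambda$. Therefore
$$P_2(G+t\lambda)P_2\,(mw_2)=P_2(\mathsf y-\mathsf X^\top\gamma_1^{\rm init})+O(\varepsilon).$$
Step 2 returns $\gamma_1^{\rm init}+\mathsf Xw$, where $w\in\operatorname{ran}P_2$ solves this equation exactly. Thus $\hat\gamma_1^{\rm calib}=\tilde\gamma+\mathsf XR(\varrho'+\xi)+O(\varepsilon)$, which is (13). The same holds with the folds exchanged.

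*Solving the equations.* Apply Lemma 2 with labels $(1,2,2,1)$ and
$$\mathbf u=(u_1,u_2,u_1,u_2),\qquad \mathbf B=\operatorname{diag}(\mathbf B_0,\mathbf B_0),\qquad \mathbf B_0=-\begin{pmatrix}B_1&0\\B_3&B_2\end{pmatrix}.$$
The matrix $\Gamma^k$ has diagonal $2\times2$ blocks $\Gamma^{k,+}$ and off-diagonal blocks $\Gamma^{k,-}$. Writing $\circ$ for the entrywise product,
$$\Gamma^{0,\pm}=\beta^\pm\circ\hat W,\qquad \Gamma^{k+1,\pm}=\beta^\pm\circ\mathcal T(\Gamma^{k,\pm}),\tag{15}$$
where $\beta^+_{ij}=\mathbf 1\{i=j\}-t$, $\beta^-_{ij}=\mathbf 1\{i\ne j\}-t$, and
$$\mathcal T(\Gamma)_{11}=\hat\Theta_{11}\Gamma_{11},\qquad \mathcal T(\Gamma)_{12}=\hat\Theta_{13}\Gamma_{11}+\hat\Theta_{12}\Gamma_{12},$$
$$\mathcal T(\Gamma)_{22}=\hat\Theta_{33}\Gamma_{11}+2\hat\Theta_{23}\Gamma_{12}+\hat\Theta_{22}\Gamma_{22}.$$
The recursion (15) is triangular in $(\Gamma_{11},\Gamma_{12},\Gamma_{22})$. By Lemma 3, its coefficients are bounded and its diagonal coefficients have modulus at most $1-c_1$. So $\Gamma^{k,\pm}$ decays geometrically, uniformly in $n$. Summing (15) shows that $\sum_k\Gamma^{k,\pm}$ is the matrix $\Gamma^\pm$ of (6).

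For fixed $k$, the partial sum $\psi=\sum_{j\le k}\psi^j$ satisfies
$$\psi=\mathbf J(\mathbf u+\mathbf B\psi)-\psi^{k+1}.$$
This is (12) together with its exchanged version, with $\varepsilon=\|\psi^{k+1}\|$. By (13),
$$\hat\gamma^{\rm CPCR}=\bar\gamma+\tfrac12M_1(\psi_1+\psi_3)+\tfrac12M_2(\psi_2+\psi_4)+O(\|\psi^{k+1}\|),$$
with a constant independent of $k$. By Lemma 2, the risk of the explicit part is
$$\mathcal R(\bar\gamma)+\tfrac12\sum_{j\le k}\operatorname{tr}\big[\hat\Omega(\Gamma^{j,+}+\Gamma^{j,-})\big]+o_P(1),$$
and $\|\psi^{k+1}\|^2=t^{-1}\operatorname{tr}\Gamma^{k+1}+o_P(1)$. Let $n\to\infty$ and then $k\to\infty$. ∎

**Lemma 5 (Random pools are regular).** *Let Assumption 1 hold, with $t$ fixed. Assume either (L) with $\alpha\ne t$, or (F) with $S_U\succeq c_1$ w.h.p. Then (R1) holds w.h.p., (R2) holds in probability, and (11) holds. Under Assumption 1 alone, $\varphi(G)$ is flat in probability for every continuous $\varphi$.*

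*Proof.* Condition (R1) follows from Fact 2 and the hypotheses. Under (L), we also use $r/N\to\alpha$, which follows from Fact 3.

*Words.* In this proof, append the standardized noise to each $z_i$ as an extra coordinate. For deterministic bounded $Y_1,\dots,Y_k$, consider
$$\Psi=\prod_{l\le k}(\mathsf Z^\top Y_l\mathsf Z),\qquad \Psi_{ij}=N^{-1}z_i^\top Y_1(\mathsf Z\mathsf Z^\top)Y_2\cdots(\mathsf Z\mathsf Z^\top)Y_kz_j .$$
Separate the contributions of samples $i$ and $j$ from every factor $\mathsf Z\mathsf Z^\top$. This writes $\Psi_{ij}$ as a sum of boundedly many products of forms $N^{-1}z_{i'}^\top Yz_{j'}$, with $i',j'\in\{i,j\}$. Each $Y$ is independent of $z_i,z_j$. By Fact 2, all these matrices and forms are bounded simultaneously w.h.p.

If $i\ne j$, every product contains a form with $i'\ne j'$. Fact 1 gives $\max_{i\ne j}|\Psi_{ij}|=O(N^{-\varepsilon_0})$ w.h.p.

If $i=j$, each form is within $O(N^{-\varepsilon_0})$ of $N^{-1}\operatorname{tr}Y$. Restoring sample $i$ changes $Y$ by a matrix of bounded rank and norm. So all the $\Psi_{ii}$ are within $O(N^{-\varepsilon_0})$ of a common value. Hence $\Psi$ is flat in probability.

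*Closure.* Let $\mathcal A$ be the class of matrices that, for every fixed accuracy, are approximated w.h.p. in operator norm by a linear combination of a fixed finite set of words, with bounded random coefficients. This class is an algebra, and its members are flat in probability because $\|\cdot\|_\flat\le\|\cdot\|$.

It contains $\mathsf y\mathsf y^\top$ and $\mathsf X^\top Y\mathsf X$ for every deterministic bounded $Y$. By polynomial approximation, it contains continuous functions of its symmetric members. These functions may be random if they are uniformly bounded and uniformly Lipschitz. By Lemma 3, this accommodates the random scalars in (1)–(4).

*Case (F).* Here $\Phi=\mathsf X^\top\hat U\hat U^\top\mathsf X$ lies in $\mathcal A$ and has spectrum in $\{0\}\cup[c_1,C]$. So $\Pi$ and $H$ are Lipschitz functions of $\Phi$. Also $\Lambda=\hat U\hat U^\top\mathsf X\varphi(\Phi)$, with $\varphi(x)=1/(\max(x,c_1)+\nu)$. Thus every matrix in (R2), and also $u_iu_i^\top$, lies in $\mathcal A$.

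*Case (L).* Here $\Pi$ commutes with $G$, and $\Lambda=\mathsf X\varphi(G)\Pi$. Every matrix in (R2), and also $u_iu_i^\top$, is a sum of terms $\Pi^kY\Pi^l$ with $k,l\in\{0,1\}$ and $Y\in\mathcal A$.

For $0<\delta<\theta/4$, choose smooth functions $\chi_\delta,\tilde\chi_\delta$ with values in $[0,1]$. Let $\chi_\delta$ equal $0$ below $\theta-\delta$ and $1$ above $\theta+\delta$. Let $\tilde\chi_\delta$ equal $1$ on $[\theta-\delta,\theta+\delta]$ and vanish outside $[\theta-2\delta,\theta+2\delta]$. Then w.h.p.
$$(\Pi-\chi_\delta(G))^2\preceq\tilde\chi_\delta(G).\tag{16}$$
Both $\tau(\tilde\chi_\delta(G))$ and $\|\tilde\chi_\delta(G)\|_\flat$ tend to $\int\tilde\chi_\delta\,dF$. By Cauchy–Schwarz, replacing $\Pi$ by $\chi_\delta(G)$ changes each term by at most
$$C\Big(\int\tilde\chi_\delta\,dF\Big)^{1/2}+o_P(1),$$
both in $\|\cdot\|_\flat$ and in normalized trace. The new terms lie in $\mathcal A$. Since $F(\{\theta\})=0$, letting $\delta\to0$ proves flatness.

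In both cases, flatness of $u_iu_i^\top$ gives $\|u_i\|_\infty^2\le\|u_i\|^2/N+o_P(1)$. This proves (R2).

By exchangeability, the folds may be taken to be uniform subsets of the pool. Every subsequence has a further subsequence along which the pool is almost surely regular for large $n$. Applying Lemma 4 conditionally on the pool gives (11). ∎

The last lemma uses the link between leave-one-out residuals and risk, as in Patil et al. (2021).

**Lemma 6 (Smooth filters).** *Let Assumption 1 hold, with $t$ fixed. For the statements involving $\pi$, assume also the convergence to $\rho_\gamma$ in (L). The following limits hold in probability.*

*(i) For continuous $\varphi$,*
$$\tau(\varphi(G))\to\int\varphi\,dF,\qquad N^{-1}\operatorname{tr}\Sigma\varphi(S)\to\int\varphi\,d\omega,\qquad \mathsf y^\top\varphi(G)\mathsf y\to\int\varphi\,d\pi .$$

*(ii) For $g\in C^1$, put $\gamma_g=\mathsf Xg(G)\mathsf y$ and $f_g(x)=1-xg(x)$. Then $\mathcal R(\gamma_g)+\sigma^2\to\int(Tf_g)^2\,d\pi$.*

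*Proof.* All spectra lie in a fixed interval $[0,C]$ w.h.p. The functions $(x+\eta)^{-1}$, $\eta>0$, span a dense subspace of $C^1[0,C]$. Indeed, their closed span contains the constants and, by differentiation in $\eta$, all polynomials in $(x+1)^{-1}$.

The measures in (i) are positive with bounded mass. For (ii), we have $\|\gamma_g\|\le C\|g\|_\infty$ and $\|T\varphi\|_\infty\le C\|\varphi\|_{C^1}$. It therefore suffices to treat this span. The same approximation, with the Riesz representation theorem, produces the limiting measures.

Put $R_\eta=(G+\eta)^{-1}$ and $\gamma_\eta=\mathsf XR_\eta\mathsf y$. By Lemma 5 and Fact 3, $(R_\eta)_{ii}\to\tilde m(\eta)$ uniformly in $i$. A superscript $(i)$ denotes deletion of sample $i$, keeping the normalization $N$. The Sherman–Morrison formula gives
$$\frac1{\eta(R_\eta)_{ii}}=1+\frac{x_i^\top(S^{(i)}+\eta)^{-1}x_i}N,\qquad y_i-x_i^\top\gamma_\eta^{(i)}=\frac{(R_\eta y)_i}{(R_\eta)_{ii}}.\tag{17}$$
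The first identity, Fact 1 and a rank-one perturbation give the transform of $\omega$ in (7).

Next, $\|\mathsf XR_\eta\|\le1/(2\sqrt\eta)$ and
$$\gamma_\eta-\gamma_\eta^{(i)}=N^{-1/2}(\mathsf XR_\eta)_{\cdot i}\,(y_i-x_i^\top\gamma_\eta^{(i)}).$$
Consider a vector $v=b-\sum_k\kappa_k\gamma_{\eta_k}$, where $b$ is deterministic and bounded and the finite sum is fixed. It is bounded in $L^4$, and deleting a sample changes it by $O(N^{-1/2})$ in $L^4$. The same is true of $v^{(i)}$. Let
$$D_i=(\epsilon_i+x_i^\top v^{(i)})^2-\sigma^2-\|v^{(i)}\|_\Sigma^2 .$$
Then $D_i$ is bounded in $L^2$ and is centered given the other samples. For $j\ne i$,
$$\mathbb ED_iD_j=\mathbb E(D_i-D_i^{(j)})D_j=O(N^{-1/2}).$$
So the average of the $D_i$ tends to zero in $L^2$. Applying this to two such vectors $v,w$ and to their midpoint gives
$$\frac1N\sum_i(\epsilon_i+x_i^\top v^{(i)})(\epsilon_i+x_i^\top w^{(i)})=\sigma^2+v^\top\Sigma w+o_P(1).\tag{18}$$

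Take $v=\gamma^*-\gamma_\eta$ and $w=b$, and subtract the case $w=0$. By (17),
$$b^\top\gamma_\eta=\tilde m\,b^\top\Sigma(\gamma^*-\gamma_\eta)+o_P(1).$$
The choice $b=(I+\tilde m\Sigma)^{-1}\Sigma\gamma^*$ gives
$$\gamma^{*\top}\Sigma(\gamma^*-\gamma_\eta)=\gamma^{*\top}\Sigma(I+\tilde m\Sigma)^{-1}\gamma^*+o_P(1).$$
Now take $w=\gamma^*$ in (18). The left side is $\mathsf y^\top R_\eta\mathsf y/\tilde m+o_P(1)$, which gives the transform of $\pi$. This proves (i).

Finally, let $g=\sum_k\kappa_k/(x+\eta_k)$. By (7),
$$Tf_g(x)=1-\sum_k\kappa_k+\sum_k\frac{\kappa_k}{\tilde m(\eta_k)(x+\eta_k)} .$$
Take $v=w=\gamma^*-\gamma_g$. By (17), the left side of (18) is $\|(Tf_g)(G)\mathsf y\|^2+o_P(1)$. Part (i) now gives (ii). ∎

## C MAIN THEOREMS

### C.1 Proof of Theorem 1(a)

By Lemma 5, it remains to find the limit of the right side of (11).

The equations for $\mu$ and $\nu$ are strictly monotone. By Fact 3 and $F(\{\theta\})=0$, the empirical values of $\mu,\nu,m,h,a$ therefore converge to their counterparts in Section 4.1. Lemma 6(i) gives $\omega\le(\sup_n\|\Sigma\|)F$ on $(0,\infty)$. So none of $F,\omega,\pi$ has an atom at $\theta$.

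Replace $\Pi$ by $\chi_\delta(G)$ in (3) and (5), keeping the scalars unchanged. By (16), this changes $\bar\gamma$ in norm, and the entries of (5), by at most
$$C\Big(\int\tilde\chi_\delta\,d(F+\pi)\Big)^{1/2}+o_P(1).$$
Apply Lemma 6(i) and let $\delta\to0$. This gives $(\hat W,\hat\Theta,\hat\Omega)\to(W,\Theta,\Omega)$. By Lemma 3, the denominators in (6) stay away from zero, so $\Delta_t$ converges too.

With the scalars replaced by their limits, the smoothed version of $\bar\gamma$ is $\gamma_{g^\delta}$ for a smooth function $g^\delta$. The functions $f^\delta=1-xg^\delta$ are uniformly bounded and equal $f$ outside $[\theta-\delta,\theta+\delta]$. By Lemma 6(ii), it suffices to show that $Tf^\delta\to Tf$ in $L^2(\pi)$.

Lemma 6(ii) and the parallelogram law give
$$\int(Tf^\delta-Tf^{\delta'})^2\,d\pi=\operatorname*{plim}_{n\to\infty}\|\gamma_{g^\delta}-\gamma_{g^{\delta'}}\|_\Sigma^2\le C\int(g^\delta-g^{\delta'})^2\,d\pi .$$
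Hence $Tf^\delta$ is Cauchy in $L^2(\pi)$. For $x\ne\theta$ and $\delta<|x-\theta|/2$,
$$|Tf^\delta(x)-Tf(x)|\le\frac{C\,\omega([\theta-\delta,\theta+\delta])}{|x-\theta|}\to0 .$$
Since $\pi(\{\theta\})=0$, the $L^2(\pi)$ limit is $Tf$. ∎

### C.2 Proof of Theorem 1(b)

For a large fixed integer $K$, draw the folds from an i.i.d. pool of size $N=Kn_0$, so that $t=1/K$. Since $\hat U$ is deterministic, the law of $\hat\gamma^{\rm CPCR}$ does not depend on $K$. By Fact 2, w.h.p.
$$\|\mathsf Z\mathsf Z^\top-I\|\le CK^{-1/2}.$$
In particular $S_U\succeq c_0/2$, so (11) holds by Lemma 5. We evaluate its right side for large $K$.

In this proof, constants do not depend on $K$. We write $\approx$ for a difference that vanishes in probability as $n\to\infty$ and then $K\to\infty$. For matrices, this refers to both the operator norm and the norm $n_0^{-1/2}\|\cdot\|_F$.

*Scalars.* The inequalities $(1-\varepsilon)\Sigma\preceq S\preceq(1+\varepsilon)\Sigma$ imply $(1-\varepsilon)\nu_0\le\nu\le(1+\varepsilon)\nu_0$. So $\nu\approx\nu_0$.

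Let $d_\mu=n_0^{-1}\operatorname{tr}S(S+\mu)^{-1}$. Then $\mu m=1-td_\mu$, and (2) becomes
$$\lambda/\mu+d_\mu-t\lambda d_\mu/\mu=1 .$$
Since $\mu\ge\lambda$, this gives $\lambda/\mu+n_0^{-1}\operatorname{tr}\Sigma(\Sigma+\mu)^{-1}\approx1$. Both terms decrease in $\mu$, so $\lambda/\mu\approx\lambda/\mu_0$. As $\mu_0$ is bounded, $\mu\approx\mu_0$.

Finally, $h\le t$, $0\le1-\mu m\le t$ and $0\le a\le h/(\mu m)\le2t$.

*Matrices.* The matrix $Q=\mathsf Z^\top(\mathsf Z\mathsf Z^\top)^{-1/2}$ has orthonormal columns, and $\mathsf X\approx\Sigma^{1/2}Q^\top$. From (1) and $\mathsf XR=(S+\mu)^{-1}\mathsf X$,
$$\Sigma^{1/2}\Lambda\approx E_1Q^\top,\qquad H\approx QE_1Q^\top,\qquad \Sigma^{1/2}\mathsf XR\approx E_2Q^\top,\qquad GR\approx QE_2Q^\top .$$
These errors have rank $O(p)$, so smallness in operator norm implies smallness in the second norm.

Now use $R/m=(I-GR)/(\mu m)$ in (4). Replacing $h$, $a$ and $1-\mu m$ by zero costs $O(t)$ in operator norm, and hence $O(\sqrt t)$ in the second norm. Therefore
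$$B_i\approx QE_iQ^\top\quad(i=1,2,3),\qquad \Sigma^{1/2}M_1\approx E_3Q^\top,\qquad \Sigma^{1/2}M_2\approx E_2Q^\top .$$

*Vectors.* For the pooled noise vector $\epsilon$, we have $\|\epsilon\|^2/N\to\sigma^2$ and $\mathbb E\|Q^\top\epsilon\|^2/N=\sigma^2p/N$. Hence
$$\mathsf y\approx Q\Sigma^{1/2}\gamma^*+\epsilon_\perp,\qquad \epsilon_\perp=(I-QQ^\top)\epsilon/\sqrt N,\qquad \|\epsilon_\perp\|^2\approx\sigma^2 .$$
It follows that $u_i\approx Qb_i+\epsilon_\perp$ and $\Sigma^{1/2}(\gamma^*-\bar\gamma)\approx b_2$. Thus
$$\mathcal R(\bar\gamma)\approx\|b_2\|^2,\qquad \hat W_{ij}\approx\sigma^2+b_i^\top b_j,\qquad \hat\Theta_{ij}\approx e_{ij},\qquad \hat\Omega\approx\begin{pmatrix}e_{33}&e_{23}\\e_{23}&e_{22}\end{pmatrix}.$$

*Conclusion.* If $r<n_0$, then $e_{11}=r/n_0$. If $r>n_0$, then $e_{11}\le\|E_1\|\le\|\Sigma\|/(\|\Sigma\|+\nu_0)$, and $\nu_0$ is bounded below. Also $e_{22}\le1-\lambda/\mu_0$ and $e_{12}^2\le e_{11}e_{22}$. All three quantities stay bounded away from $1$, so we may let $t\to0$ in (6). At $t=0$,
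$$\Gamma^+=\begin{pmatrix}V_1&0\\0&V_2\end{pmatrix},\qquad \Gamma^-=\begin{pmatrix}0&V_{12}\\V_{12}&0\end{pmatrix}.$$
So the difference between $\mathcal R(\hat\gamma^{\rm CPCR})$ and the deterministic expression in (9) is $\approx0$. Its law does not depend on $K$, so it is $o_P(1)$. ∎

### C.3 Proof of Theorem 2

*The decomposition.* Under (L), this is Lemma 5 with $t=\frac12$.

Under (F), we must first check that $S_U$, computed from the $n$ labeled samples, is bounded below. Embed these samples in a large pool as in Section C.2. There $\Pi$ is flat in probability, and $\tau(\Pi)=r/N\le2t-c_1$ because $\lim r/n<1$. Lemma 1 with $P=P_1+P_2$ transfers the lower bound on $S_U$ from the large pool to the labeled samples. Lemma 5 then applies with $N=n$.

*Nonnegativity.* Work on the event (R1). For $t=\frac12$, the matrix $\beta^+$ is positive semidefinite and $\beta^-=-\beta^+$. By (15), $\Gamma^{k,-}=(-1)^{k+1}\Gamma^{k,+}$. Hence
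$$\hat\Delta=\sum_{k\ \rm odd}\operatorname{tr}\big(\hat\Omega\,\Gamma^{k,+}\big).$$
For $v\in\mathbb R^2$, $\mathcal T(vv^\top)$ is the Gram matrix of $v_1B_1$ and $v_1B_3+v_2B_2$ in the inner product $n_0^{-1}\operatorname{tr}(Y^\top Y')$. So $\mathcal T$ preserves positive semidefiniteness, as does entrywise multiplication by $\beta^+$. Every term in the sum is therefore nonnegative.

*Strict positivity.* Let $d_*$ be the distance from $u_2$ to the span of $u_1$. Then $\hat W\succeq\operatorname{diag}(0,d_*^2)$, and the term $k=1$ gives
$$\hat\Delta\ge\tfrac14\,d_*^2\,\hat\Theta_{22}\,\hat\Omega_{22}.\tag{19}$$
We bound the three factors from below.

First, $F$ has no atom at zero. Otherwise $\tilde m(\eta)\to\infty$ as $\eta\to0$. The positive quantity
$$\eta\tilde m=1-c\int\frac{s\tilde m}{1+s\tilde m}\,d\rho_\Sigma(s)$$
would then tend to $1-c<0$. So $F$ has no atoms at all. Hence there is $\delta>0$ such that, w.h.p., every closed interval of length $2\delta$ contains at most $n/4$ eigenvalues of $R$. In particular,
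$$\hat\Theta_{22}=2\tau((R-m)^2)/m^2\ge c_1 .$$

Next, multiply the transform of $\omega$ in (7) by $\eta$ and differentiate at $\eta=\mu$. This gives
$$\int\frac{x\,d\omega}{(x+\mu)^2}=-\frac{\tilde m'(\mu)}{\tilde m(\mu)^2}-1=\int B_2^2\,dF .$$
By Lemma 6(i), $\hat\Omega_{22}=\hat\Theta_{22}+o_P(1)$.

Finally, with $Y_s=(R-s)(I-H)$,
$$m^2(1-a)^2d_*^2=\min_{0\le s\le1/\mu}\|Y_s\mathsf y\|^2 .$$
The matrix $Y_s$ does not depend on the noise, and $\|Y_s\mathsf y\|^2$ is quadratic in $s$. So Fact 1 gives, uniformly over this range of $s$,
$$\|Y_s\mathsf y\|^2=\|Y_s\mathsf X^\top\gamma^*\|^2+\sigma^2\tau(Y_s^\top Y_s)+o_P(1).$$
Let $\Pi_s$ be the spectral projection of $R$ onto the complement of $[s-\delta,s+\delta]$. Then $\tau(\Pi_s)\ge\frac34$ and $\tau(\Pi_sH)\le h\le\frac12$. By Cauchy–Schwarz,
$$\tau(Y_s^\top Y_s)\ge\delta^2\,\tau\big((I-H)\Pi_s(I-H)\big)\ge\delta^2\,\tau\big(\Pi_s(I-H)\big)^2\ge\delta^2/16 .$$
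Since $\sigma>0$, we obtain $d_*^2\ge c_1$ w.h.p. Substituting the three bounds into (19) completes the proof. ∎
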